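\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\boldsymbol{Q}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CP}{\operatorname{CP}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Location mixtures with an unknown component:\\
identification through the quasi-L\'evy measure\\
and sharp rates for completely monotone jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

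\begin{document}
\maketitle

\begin{abstract}
We study the location mixture $\mu=D*E$, in which the discrete law $D$ and the component $E$ are both unknown and no symmetry is assumed. If $E$ is rational-infinitely divisible and its quasi-L\'evy measure has no atoms, then $\mu$ determines $D$ up to translation, whatever the number of atoms of $D$. Suppose next that $D$ has finitely many atoms and that $E$ is infinitely divisible with a completely monotone L\'evy density. This nonparametric class contains the normal, stable, Student, Laplace, gamma and logistic laws. Then a single estimator without tuning parameters recovers the atoms and their weights at the rate $n^{-1/2+o(1)}$. For supersmooth $E$ we find the exact price of not knowing the component. The local minimax risk is
\[
n^{-1/2}\exp\Bigl\{(1+o(1))\inf_{u>0}\Bigl(\log\frac1{|\phi_E(u)|}+\frac{b\log n}{\pi u}\Bigr)\Bigr\},
\]
provided that a constant $b$, determined by the complex zeros of the characteristic function of $D$, is positive. It is positive whenever $D$ is non-degenerate and rational-infinitely divisible, and for rationally independent spacings only then. If complete monotonicity is weakened to monotonicity of any finite order, the minimax rate is at best logarithmic.
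\end{abstract}

\section{Introduction}

A probability law on $\R$ is called rational-infinitely divisible, or quasi-infinitely divisible, if its characteristic function is a quotient of two infinitely divisible ones (Lindner, Pan and Sato \cite{LPS}). We write $\Q$ for this class. Each of its members has a L\'evy--Khintchine representation with a signed measure $\nu$, the quasi-L\'evy measure. For a law $\omega\mu_d+(1-\omega)\mu_{ac}\in\Q$ with a non-zero discrete part and an absolutely continuous part, the atomic part of $\nu$ is the quasi-L\'evy measure of $\mu_d$ (Berger and Kutlu \cite{BK}). Panov and Ryabchenko \cite{PR} built a statistical method around this fact. Using almost periodic functions and band-limited kernels, they estimated $\mu_d$, $\nu$ and the atomic part of $\nu$ at polynomial rates.

Their method relies on the atoms of the observed law, which keep its characteristic function from decaying. However, $\nu$ can have atoms even when the observed law has a smooth density. Quasi-L\'evy measures add under convolution, so one may hope to separate a discrete law from a noise that is itself unknown. This leads to the model
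\begin{equation}\label{model}
\mu=D*E=\sum_j p_j\,E(\,\cdot-x_j),\qquad D=\sum_jp_j\delta_{x_j},
\end{equation}
where $D$ and $E$ are unknown and an i.i.d.\ sample $X_1,\dots,X_n$ from $\mu$ is observed. It is the semiparametric location mixture. Some restriction on $E$ is necessary, since one can always take $D=\delta_0$ and $E=\mu$. The following approaches are the closest to ours.
\begin{enumerate}
\item \emph{Symmetric components.} Bordes, Mottelet and Vandekerkhove \cite{BMV} and Hunter, Wang and Hettmansperger \cite{HWH} proved identifiability for two or three atoms, outside an exceptional set of parameters. Root-$n$ estimators are studied in \cite{HWH} and by Butucea and Vandekerkhove \cite{BV}. The exceptional set cannot be removed. For instance, it contains every non-degenerate symmetric $D$.
\item \emph{Dependent or multivariate signals.} Gassiat and Rousseau \cite{GR} and Gassiat, Le Corff and Leh\'ericy \cite{GLL} allow an arbitrary noise, but need at least two dependent coordinates of the signal. They identify it through the complex zeros of its characteristic function.
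\item \emph{P\'olya frequency components.} Balabdaoui and Butucea \cite{BB} proved identifiability for any finite number of atoms when $E$ has a P\'olya frequency density. Such laws are convolutions of a normal law with positive and negative exponential laws.
\end{enumerate}
For univariate i.i.d.\ data, we know of no published convergence rate that holds for every finitely supported $D$ and a nonparametric class of components. This paper gives such a rate and, for supersmooth components, a matching lower bound.

\subsection{Contribution}

Let $\B$ be the class of infinitely divisible laws whose L\'evy density is completely monotone on each half-line, and let $\phi_E$ denote the characteristic function of $E$.
\begin{enumerate}
\item If $E\in\Q$ and its quasi-L\'evy measure has no atoms, then $D$ is identifiable up to translation (Theorem~\ref{thm1}). The atoms of $D$ may be infinite in number and need not be separated, and $D$ need not belong to $\Q$. This covers all self-decomposable components and contains the identifiability result of \cite{BB}.
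\item If $D$ has finitely many atoms and $E\in\B$, a minimum distance estimator has risk $n^{-1/2+o(1)}$ (Theorem~\ref{thm2}). It uses no information on $E$, on the number of atoms or on their separation. No moments are required.
\item If $\phi_E$ decays faster than every power and the critical height $b(D)$ of Section~\ref{sec21} is positive, we determine the local minimax risk up to a factor $1+o(1)$ in the exponent of its second term (Theorem~\ref{thm3}). The same estimator attains it. Around a normal component with variance $\sigma^2$ the risk is
\[
n^{-1/2}\exp\Bigl\{\Bigl(\frac32+o(1)\Bigr)\Bigl(\frac{\sigma\, b(D)\log n}{\pi}\Bigr)^{2/3}\Bigr\}.
\]
Every non-degenerate $D\in\Q$ has $b(D)>0$. For rationally independent spacings the converse holds too (Proposition~\ref{prop1}).
\item If the L\'evy density is only $r$ times monotone, the minimax risk can be as large as a constant times $(\log n)^{-r/2}$ (Theorem~\ref{thm4}).
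\end{enumerate}

Several ideas are borrowed. Reading a discrete law off an almost periodic function at high frequencies comes from \cite{PR}. Taking logarithms to separate echoes from a signal goes back to the cepstrum \cite{BHT}. The holomorphic extension of the exponent of a law in $\B$ is due to Rogers \cite{Rogers}, and analytic continuation was used in deconvolution by Meister \cite{Meister}. Our lower bound uses a band-limited kernel after a conformal change of variable, as in Stenger \cite{Stenger}, with a Gaussian window as in Qian \cite{Qian}.

\subsection{Structure}

Section~\ref{sec2} recalls the facts we need on almost periodic functions and on the classes $\Q$ and $\B$. Section~\ref{sec3} treats identifiability. Section~\ref{sec4} defines the estimator and states the upper and lower bounds. Section~\ref{sec5} evaluates them in examples, and Section~\ref{sec6} contains the proofs.

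\section{Preliminaries}\label{sec2}

\subsection{Almost periodic functions}\label{sec21}

We use three classical results; see \cite{Cord} for the first two.
\begin{itemize}
\item \emph{Bohr.} Given $x_1,\dots,x_k\in\R$ and $\rho>0$, there is $l>0$ such that every interval of length $l$ contains a point $U$ with $\max_j|e^{iUx_j}-1|<\rho$. Consequently, for two discrete laws, the set of $U>0$ such that $\sup_\R|\phi(U+\cdot)-\phi|<\rho$ for both characteristic functions has positive lower density.
\item \emph{Kronecker.} If $x_2,\dots,x_k$ are linearly independent over the rationals, then $(e^{iUx_j})_{j=2}^k$ has every point of the torus as a limit point as $U\to\infty$.
\item \emph{Wiener.} The Fourier transform $r$ of a finite signed measure without atoms satisfies $T^{-1}\int_0^T|r|^2\to0$.
\end{itemize}

Let $\D$ be the set of laws $D=\sum_{j=1}^kp_j\delta_{x_j}$ with $k\ge1$, $p_j>0$ and $0=x_1<\dots<x_k$. The condition $x_1=0$ fixes the translation. For an integer $m\geq1$, let $\K_m$ be the set of exponential sums $P(z)=\sum_{j=1}^kw_je^{ix_jz}$, $w_j\in\C$, with
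\[
x_1=0,\quad x_{j+1}-x_j\ge\frac1m,\quad x_k\le m,\qquad w_1>0,\quad |w_j|\ge\frac1m,\quad \sum_j|w_j|=1 .
\]
Put $\D_m=\{D\in\D:\phi_D\in\K_m\}$. These sets increase to $\D$. If $P$ and $\tilde P$ have the same number of terms, let
\[
\dd(P,\tilde P)=\min\Bigl\{1,\ \sum_j\bigl(|w_j-\tilde w_j|+|x_j-\tilde x_j|\bigr)\Bigr\},
\]
and otherwise let $\dd(P,\tilde P)=1$. Our loss function is $\dd(D,\tilde D):=\dd(\phi_D,\phi_{\tilde D})$. The metric space $(\K_m,\dd)$ is compact, and convergence in it implies locally uniform convergence on $\C$. It is invariant under real translations of the argument, and
\begin{equation}\label{shift}
\dd(D,\tilde D)\le\dd\bigl(\phi_D(U+\cdot),\phi_{\tilde D}(U+\cdot)\bigr),\qquad U\in\R .
\end{equation}

For $P\in\K_m$, let $\T_P$ be the space of functions
\[
h(z)=\sum_{j=1}^k(a_j+c_jz)e^{ix_jz},\qquad a_j,c_j\in\C,
\]
with the same frequencies as $P$. It contains the first-order variations of $P$ in the weights and the frequencies. For $D\in\D$ with at least two atoms, we define the \emph{critical height}
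\[
b(D)=\sup\bigl\{b\ge0:\ \text{for some }h\in\T_{\phi_D},\ h/\phi_D\text{ is holomorphic in }|\Im z|<b\text{ and is not affine}\bigr\}.
\]
It measures how far from the real axis one must collect zeros of $\phi_D$ before they determine $D$ to first order. It is finite, and Proposition~\ref{prop1} computes it in the main cases.

\subsection{The classes $\Q$ and $\B$}

The characteristic function of $E\in\Q$ has the form
\begin{equation}\label{LK}
\phi_E(u)=\exp\Bigl\{i\gamma u-\frac{\sigma^2u^2}2+\int\bigl(e^{iux}-1-iux\mathbf 1_{|x|\le1}\bigr)\nu(dx)\Bigr\},
\end{equation}
where $\nu$ is signed and $\int\min(1,x^2)|\nu|(dx)<\infty$. A discrete law belongs to $\Q$ if and only if its characteristic function is bounded away from zero on $\R$ \cite{AK,Kh}.

The Goldie--Steutel--Bondesson class $\B$ consists of the laws \eqref{LK} with $\nu(dx)=\ell(x)dx$, where $\ell(x)$ and $\ell(-x)$ are completely monotone on $(0,\infty)$. It is closed under convolution. It contains all extended generalized gamma convolutions, and so the normal, stable, Student, Laplace, gamma, logistic, lognormal and P\'olya frequency laws \cite{Bond}. We write
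\[
\Psi_E(u)=-\log|\phi_E(u)| .
\]
The next lemma is known \cite{Rogers,Kw}. We include its short proof.

\begin{lemma}\label{lem1}
Let $E\in\B$. On $(0,\infty)$, the function $\Psi_E(u)$ is nondecreasing and $\Psi_E(u)/u^2$ is nonincreasing. The exponent $f=-\log\phi_E$ extends holomorphically from $(0,\infty)$ to the half-plane $\Re z>0$. If $U>0$, $a=\Im f(U)/U$ and $\zeta=(z-U)/(z+U)$, then
\begin{equation}\label{herg}
|f(z)-iaz|\le\frac{|z|}{U}\,\frac{1+|\zeta|}{1-|\zeta|}\,\Psi_E(U),\qquad \Re z>0 .
\end{equation}
\end{lemma}

\begin{proof}
By Bernstein's theorem, $\ell$ is a mixture of densities of positive and negative exponential laws. Their characteristic functions are $s/(s-iu)$, $s\ne0$. Hence, for some $\gamma'\in\R$ and a positive measure $\varkappa$ on $\R\setminus\{0\}$ that integrates $(1+s^2)^{-1}$,
\[
\frac{f(z)}z=-i\gamma'+\frac{\sigma^2z}2+\int\Bigl(\frac1{z+is}+\frac{is}{1+s^2}\Bigr)\varkappa(ds),\qquad
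\Psi_E(u)=\frac{\sigma^2u^2}2+\int\frac{u^2}{u^2+s^2}\varkappa(ds).
\]
The second formula gives the monotonicity. The first shows that $f(z)/z$ is holomorphic with nonnegative real part for $\Re z>0$. Its Herglotz representation in the disc $|\zeta|<1$ gives \eqref{herg}.
\end{proof}

\section{Identifiability of mixtures of type (\ref{model})}\label{sec3}

\begin{theorem}\label{thm1}
Let $D_1,D_2$ be arbitrary discrete laws, and let $E_1,E_2\in\Q$ have quasi-L\'evy measures without atoms. If $D_1*E_1=D_2*E_2$, then $D_1=D_2*\delta_a$ for some $a\in\R$. If moreover $\phi_{D_1}$ does not vanish identically on any interval, for instance if $D_1$ has bounded support, then $E_2=E_1*\delta_a$.
\end{theorem}

\begin{remark}
The assumption on the atoms cannot be dropped. An infinitely divisible law whose L\'evy measure has an atom has a Poisson factor, and this factor can be moved from $E$ to $D$.
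\end{remark}

\section{Inference for finite mixtures}\label{sec4}

From now on $D\in\D$ and, except in Theorem~\ref{thm4}, $E\in\B$.

\subsection{The ideas behind the estimation procedure}

\begin{enumerate}
\item The function $\phi_E$ extends without zeros to the right half-plane. So the zeros of $\phi_\mu=\phi_D\phi_E$ there are those of $\phi_D$. They lie in a horizontal strip and recur almost periodically. Those in a single window near a frequency $U$ determine $D$ in a Lipschitz way, and $U$ can be chosen freely.
\item The sample gives $\phi_\mu$ on the real axis with an error of about $n^{-1/2}$. Continuation to the point $U+ib$ multiplies the error by about $n^{b/(\pi U)}$, because the imaginary axis has harmonic measure about $2b/(\pi U)$ from that point. Removing the factor $\phi_E$ multiplies it by about $e^{\Psi_E(U)}$.
\item The first loss decreases with $U$ and the second increases. At the best $U$ their product is $n^{o(1)}$. The estimator need not carry out any of these steps, since the bound applies to every pair $(D,E)$ that fits the data.
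\end{enumerate}

\subsection{Estimation approach}

As in \cite{PR}, we use the $H^{-1}$ norm of a finite signed measure $\alpha$,
\[
\|\alpha\|^2=\frac1{2\pi}\int_\R\frac{|\F[\alpha](u)|^2}{1+u^2}\,du=\frac12\iint e^{-|x-y|}\alpha(dx)\alpha(dy),\qquad \F[\alpha](u)=\int e^{iux}\alpha(dx).
\]
Let $\mu_n$ be the empirical measure and $\eps_n=2\sqrt{\log n/n}$, $n\ge2$. Let $\hat m$ be the smallest $m$ for which some pair $(D,E)\in\D_m\times\B$ satisfies
\begin{equation}\label{est}
\|\mu_n-D*E\|<\eps_n ,
\end{equation}
and let $(\hat D,\hat E)\in\D_{\hat m}\times\B$ be such a pair. It exists because $\mu_n$ is a translate of a member of $\D$. To make the choice measurable, take the first suitable pair in a fixed countable, weakly dense subset of $\D_{\hat m}\times\B$.

\subsection{Convergence rates}

Fix $E_0\in\B$ and write $\Psi=\Psi_{E_0}$. We take suprema over the components whose characteristic function decays no faster than that of $E_0$,
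\[
\B(\Psi)=\{E\in\B:\ \Psi_E\le\Psi+1\}.
\]
The rates are expressed through
\[
\Lambda_n(b)=\inf_{u>0}\Bigl\{\Psi(u)+\frac{b\log n}{\pi u}\Bigr\},\qquad b>0 .
\]
Clearly $\Lambda_n(b)$ is nondecreasing in $b$ and $\Lambda_n(b)/b$ is nonincreasing. Lemma~\ref{lem1} gives $\Psi(u)\le\Psi(1)u^2$ for $u\ge1$, so
\begin{equation}\label{Lam}
\Lambda_n(b)=O\bigl((\log n)^{2/3}\bigr),\qquad\text{and also}\qquad \Lambda_n(b)\le\Psi(\log n)+b/\pi .
\end{equation}
For $D_0\in\D$ let $\mathcal N_n(D_0)=\{D\in\D:\dd(D,D_0)\le n^{-1/4}\}$.

\begin{theorem}\label{thm2}
Let $\eta>0$. The bound
\[
\sup_{D\in\mathcal S,\ E\in\B(\Psi)}\mathbb E\,\dd(\hat D,D)=O\Bigl(\frac{(\log n)^2}{\sqrt n}\,e^{(1+\eta)\Lambda_n(b)}\Bigr)
\]
holds in each of the following cases:
\begin{enumerate}
\item[(i)] $\mathcal S=\D_m$ and $b=b_m$, a constant that depends only on $m$;
\item[(ii)] $\mathcal S=\mathcal N_n(D_0)$, where $D_0\in\D$ has at least two atoms, and $b$ is any number larger than $b(D_0)$.
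\end{enumerate}
\end{theorem}

By \eqref{Lam}, for every $D\in\D$ and every $E\in\B$ the risk is at most $n^{-1/2}\exp\{O((\log n)^{2/3})\}$. In particular, the number of atoms is estimated consistently. If $|\phi_E(u)|\ge c(1+|u|)^{-\beta}$, the risk is $O(n^{-1/2}(\log n)^{2+(1+\eta)\beta})$.

\subsection{Lower bounds}

Define the local minimax risk
\[
\mathcal R_n(D_0,\Psi)=\inf_{\tilde D}\ \sup_{D\in\mathcal N_n(D_0),\ E\in\B(\Psi)}\mathbb E\,\dd(\tilde D,D),
\]
where the infimum is over all estimators. They may depend on $D_0$ and $E_0$. The following theorem is our main result.

\begin{theorem}\label{thm3}
Let $E_0\in\B$ satisfy $\Psi(u)/\log u\to\infty$ as $u\to\infty$. Let $D_0\in\D$ have at least two atoms and $b(D_0)>0$. Then
\[
\mathcal R_n(D_0,\Psi)=n^{-1/2}\exp\bigl\{(1+o(1))\,\Lambda_n(b(D_0))\bigr\},
\]
and the maximal risk of $\hat D$ over the same set has the same form.
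\end{theorem}

Under these assumptions $\Lambda_n(b(D_0))/\log\log n\to\infty$. So the parametric rate is missed by more than any power of $\log n$.

The last theorem shows the role of complete monotonicity. A function on $(0,\infty)$ is called $r$ times monotone if it equals $\int_{(x,\infty)}(y-x)^{r-1}\varkappa(dy)$ for a positive measure $\varkappa$. Let $\B_r$ be the class of infinitely divisible laws with a L\'evy density $\ell$ such that $\ell(x)$ and $\ell(-x)$ are $r$ times monotone. Then $\B\subset\B_r$, and Theorem~\ref{thm1} applies to $\B_r$.

\begin{theorem}\label{thm4}
For every integer $r\ge1$ there is $c>0$ such that, for all large $n$,
\[
\inf_{\tilde D}\ \sup\bigl\{\mathbb E\,\dd(\tilde D,D):\ D\in\D_4,\ E\in\B_r,\ \Psi_E(u)\le u^2/2+1\text{ for all }u\bigr\}\ge c(\log n)^{-r/2}.
\]
\end{theorem}

\begin{remark}
We do not determine the exact order of the risk when $b(D_0)=0$, or the exact power of $\log n$ when $\phi_E$ decays polynomially. The implied constants in Theorem~\ref{thm2} come from compactness and are not explicit. We make no claim about the cost of computing \eqref{est}.
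\end{remark}

\section{Examples}\label{sec5}

\subsection{The critical height}

Let $b_-(D)$ and $b_+(D)$ be the infimum and the supremum of $|\Im z|$ over the zeros of $\phi_D$.

\begin{proposition}\label{prop1}
Let $D\in\D$ have $k\ge2$ atoms.
\begin{enumerate}
\item[(i)] We have $b_-(D)\le b(D)\le b_+(D)<\infty$. Moreover, $b_-(D)>0$ if and only if $D\in\Q$.
\item[(ii)] If the atoms are equally spaced, then $b(D)=b_+(D)$.
\item[(iii)] If $x_2,\dots,x_k$ are linearly independent over the rationals, then $b(D)=b_-(D)$. In this case the conditions $b(D)>0$, $D\in\Q$ and $\max_jp_j>1/2$ are equivalent.
\end{enumerate}
\end{proposition}

For $D=p\delta_0+(1-p)\delta_x$ this gives $b(D)=x^{-1}|\log(p/(1-p))|$. The case $p=1/2$ is not identifiable under symmetry \cite{HWH}, but here it has the smallest possible critical height.

\subsection{Explicit rates}

If $\Psi(u)\sim cu^\alpha$ as $u\to\infty$, with $c>0$ and $0<\alpha\le2$, then
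\[
\Lambda_n(b)\sim(1+\alpha)\,c^{1/(1+\alpha)}\Bigl(\frac{b\log n}{\pi\alpha}\Bigr)^{\alpha/(1+\alpha)} .
\]
This covers the stable laws. Three further cases are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
$E_0$ & $\Psi(u)\sim$ & $\Lambda_n(b)\sim$\\
\hline
normal with variance $\sigma^2$ & $\sigma^2u^2/2$ & $\frac32(\sigma b\log n/\pi)^{2/3}$\\
Student with $d$ degrees of freedom & $\sqrt d\,u$ & $2d^{1/4}(b\log n/\pi)^{1/2}$\\
standard logistic & $\pi u$ & $2(b\log n)^{1/2}$\\
\hline
\end{tabular}
\end{center}

Consider a normal $E_0$ and rationally independent spacings. If $D_0\in\Q$, Theorem~\ref{thm3} shows that $\log(\sqrt n\,\mathcal R_n)$ is of exact order $(\log n)^{2/3}$. If $D_0\notin\Q$, Theorem~\ref{thm2}(ii) applies with every $b>0$ and gives $\mathcal R_n\le n^{-1/2}\exp\{o((\log n)^{2/3})\}$. Thus the rational-infinitely divisible mixing laws are the harder ones to estimate.

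\section{Proofs}\label{sec6}

The letters $C$ and $c$ denote positive constants that may change from line to line. We write $\Pi(L,b)=\{z:|\Re z|\le L,\ |\Im z|\le b\}$.

\subsection{Some results for exponential sums}

\begin{lemma}\label{lem2}
Let $P\in\K_m$ and $h\in\T_P$.
\begin{enumerate}
\item[(i)] If $h/P$ is holomorphic in $|\Im z|<b_1$, then $h/P$ and its derivative are $O(1+|z|)$ on every narrower strip. If all $c_j$ vanish, then $h/P$ is bounded on such strips.
\item[(ii)] If $h/P$ is entire, then it is affine.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $b,\rho>0$. For each $\tilde P\in\K_m$ and $|y|\le b$, some circle around $iy$ of radius less than $\rho$ contains no zero of $\tilde P$. On the circle of that radius, $|\tilde P|$ stays bounded below when $(\tilde P,y)$ varies slightly. The set $\K_m\times[-b,b]$ is compact, and $\K_m$ is invariant under real translations. Hence there is $c>0$ such that every point of the strip $|\Im z|\le b$ is the centre of a circle of radius less than $\rho$ on which $|P|\ge c$. The maximum principle and Cauchy's estimate now give (i).

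When $|\Im z|$ is large, the first or the last term of $P$ dominates the others, so $|h/P|\le C(1+|z|)$ there. Together with (i) and Liouville's theorem, this proves (ii).
\end{proof}

The next lemma says that an unknown zero-free factor cannot hide a change in an exponential sum.

\begin{lemma}\label{lem3}
Consider the inequality
\begin{equation}\label{rigid}
\dd(P,\tilde P)\le C\sup_{\Pi(L,b)}|P-G\tilde P|,
\end{equation}
where $P,\tilde P\in\K_m$ and $G$ is any function that is holomorphic and zero-free near $\Pi(L,b)$.
\begin{enumerate}
\item[(i)] For every $m$ there are $L,b,C$ such that \eqref{rigid} always holds.
\item[(ii)] Let $D_0\in\D_m$ have at least two atoms, and let $b>b(D_0)$. There are $L,C,\rho>0$ such that \eqref{rigid} holds whenever $P$ and $\tilde P$ are within $\rho$ of $\phi_{D_0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose not. Then there are $P_l,\tilde P_l,G_l$, $l=1,2,\dots$, with
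\begin{equation}\label{contra}
d_l:=\dd(P_l,\tilde P_l)>l\sup_{\Pi_l}|P_l-G_l\tilde P_l| .
\end{equation}
In case (i), $\Pi_l=\Pi(l,l)$, and we put $\Omega=\C$. In case (ii), $\Pi_l=\Pi(l,b)$, both $P_l$ and $\tilde P_l$ tend to $\phi_{D_0}$, and we put $\Omega=\{|\Im z|<b\}$. Passing to a subsequence, $P_l\to P$ and $\tilde P_l\to\tilde P$ in $\K_m$. We use the following consequence of the maximum principle, applied on small circles around the zeros of $\tilde P$:

$(*)$ if $V_l$ are holomorphic and $V_l\tilde P_l\to W$ locally uniformly in $\Omega$, then $W/\tilde P$ is holomorphic in $\Omega$ and is the locally uniform limit of $V_l$.

We first show that $P=\tilde P$. This is clear in case (ii). In case (i), $G_l\tilde P_l\to P$. By $(*)$ and Hurwitz's theorem, $P/\tilde P$ is entire and has no zeros. Hadamard's theorem gives $P=e^{\alpha+\beta z}\tilde P$. Exponentials are linearly independent and both sums have smallest frequency $0$, so $\beta=0$. The conditions $w_1>0$ and $\sum|w_j|=1$ then give $e^\alpha=1$.

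Thus $d_l\to0$, and $P_l,\tilde P_l$ eventually have as many terms as $P=\sum w_je^{ix_jz}$. Along a further subsequence, the differences of their parameters divided by $d_l$ converge to numbers $\dot w_j\in\C$ and $\dot x_j\in\R$. These satisfy
\begin{equation}\label{tang}
\sum_j(|\dot w_j|+|\dot x_j|)=1,\qquad \dot x_1=0,\qquad \dot w_1\in\R,\qquad \sum_j\frac{\Re(\dot w_j\overline{w_j})}{|w_j|}=0 ,
\end{equation}
and, locally uniformly,
\[
\frac{P_l-\tilde P_l}{d_l}\to h(z):=\sum_j(\dot w_j+iw_j\dot x_jz)e^{ix_jz} .
\]
By \eqref{contra}, $d_l^{-1}(G_l-1)\tilde P_l$ also tends to $h$ in $\Omega$. So $h/P$ is holomorphic in $\Omega$ by $(*)$. It is therefore affine, by Lemma~\ref{lem2}(ii) in case (i) and by the definition of $b(D_0)$ in case (ii). Write $h=(\alpha+\beta z)P$, so that $\dot w_j=\alpha w_j$ and $i\dot x_j=\beta$ for all $j$. The last three conditions in \eqref{tang} give in turn $\beta=0$, $\alpha\in\R$ and $\alpha=0$. This contradicts the first condition.
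\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

Write $\phi_j=\phi_{D_j}$. Then $\phi_1=\phi_2e^\psi$, where $\psi=\log\phi_{E_2}-\log\phi_{E_1}$. The function $\psi$ has the form of the exponent in \eqref{LK}, with a real number $s$ in place of $\sigma^2$ and with a signed measure $\nu$ without atoms. Hence
\[
\psi(u+h)+\psi(u-h)-2\psi(u)=-sh^2+r_h(u),\qquad r_h(u)=-2\int e^{iux}(1-\cos hx)\,\nu(dx).
\]
For each $h$, the function $r_h$ is the Fourier transform of a finite measure without atoms. By Wiener's theorem, the set of $U>0$ with $|r_h(U+v)|<\rho$ has density one for all fixed $v,h$ and $\rho>0$. Finitely many such sets have arbitrarily large common points with the set of almost periods from Section~\ref{sec21}. A diagonal argument gives $U_l\to\infty$ such that $\phi_j(U_l+\cdot)\to\phi_j$ uniformly for $j=1,2$, and $r_h(U_l+v)\to0$ for all rational $v,h$. Put $\Theta_l(v)=e^{\psi(U_l+v)}$. Then
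\begin{equation}\label{rec}
\frac{\Theta_l(v+h)\Theta_l(v-h)}{\Theta_l(v)^2}\to e^{-sh^2}\qquad\text{for rational }v,h .
\end{equation}

Choose $v_0>0$ such that $\phi_2\neq0$ on $[-2v_0,2v_0]$. On this interval $\Theta_l\to\phi_1/\phi_2=e^\psi$. By \eqref{rec} and continuity,
\[
\psi(v+h)+\psi(v-h)-2\psi(v)+sh^2\in2\pi i\mathbb Z,\qquad |v|,|h|\le v_0 .
\]
The left side is continuous and vanishes at $h=0$, so it vanishes identically. Thus $\psi(v)+sv^2/2$ is affine on $[-v_0,v_0]$. Since $\psi(0)=0$ and $\psi(-v)=\overline{\psi(v)}$, it equals $iav$ for some real $a$.

Every rational $v$ can be written as $jh$ with a positive integer $j$ and a rational $h$, $|h|\le v_0$. Induction on $j$ in \eqref{rec} shows that $\Theta_l(v)\to e^{iav-sv^2/2}$. Passing to the limit in $\phi_1(U_l+v)=\phi_2(U_l+v)\Theta_l(v)$, we get
\[
\phi_1(v)=\phi_2(v)\,e^{iav-sv^2/2}
\]
for all rational $v$, and hence for all real $v$. Since $\phi_j(U_l)\to1$, we must have $s=0$. So $D_1=D_2*\delta_a$. Finally, $\phi_2(u)\bigl(e^{iau}\phi_{E_1}(u)-\phi_{E_2}(u)\bigr)=0$ for all $u$, which gives the second claim by continuity. \qed

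\subsection{Proof of Theorem \ref{thm2}}

The main step is a bound on analytic continuation with the sharp constant.

\begin{lemma}\label{lem4}
Fix $m$, $L$, $b>0$ and $\eta\in(0,1)$. There are constants $C_0$ and $U_0$ with the following property. Let $D_1,D_2\in\D_m$, and let $E_1,E_2\in\B$ have exponents $f_1,f_2$. Let $U\ge U_0$, $A\ge1$ and $\eps>0$ satisfy
\[
\|D_1*E_1-D_2*E_2\|\le\eps,\qquad \Psi_{E_1}(U)\le A,\qquad C_0Ue^{4A}\eps\le1 .
\]
Then
\[
\sup_{U+\Pi(L,b)}\bigl|\phi_{D_1}-e^{f_1-f_2}\phi_{D_2}\bigr|\le C_0U^{3/2}\eps\,\exp\Bigl\{(1+\eta)\Bigl(A+\frac{2b}{\pi U}\log\frac1\eps\Bigr)\Bigr\}.
\]
\end{lemma}

\begin{proof}
Put $\Phi_j=\phi_{D_j}e^{-f_j}$ and $a_j=\Im f_j(U)/U$.

\emph{Step 1: control of $E_2$.} By compactness, $\max_{[0,1]}|P\tilde P|$ is bounded below on $\K_m\times\K_m$. Also $|P|\le1$ and $|P'|\le m$ on $\R$. So there are $c=c(m)\in(0,1)$ and an interval $I\subset[U,U+2]$ of length $c$ on which $|\phi_{D_1}|$ and $|\phi_{D_2}|$ are at least $c$. By Lemma~\ref{lem1}, $|\Phi_1|\ge ce^{-4A}$ on $I$ if $U\geq2$. Hence, if $C_0$ is large,
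\[
\int_I\Bigl|\frac{\Phi_2}{\Phi_1}-1\Bigr|^2du\le2\pi c^{-2}e^{8A}(1+4U^2)\eps^2\le\frac{|I|}{100}.
\]
Thus $|\Phi_2/\Phi_1-1|<1/2$ on $I$, outside a set of measure at most $|I|/25$. At one such point $u$ we have $e^{-\Psi_{E_2}(u)}\ge|\Phi_2(u)|\ge ce^{-4A}/2$. Since $\Psi_{E_2}$ is nondecreasing,
\begin{equation}\label{ap1}
\Psi_{E_2}(U)\le CA .
\end{equation}

By \eqref{herg} and Cauchy's estimate on discs of radius $U/4$, we have $|f_j'-ia_j|\le CA/U$ on $I$ for large $U$. Therefore the argument of $\Phi_2/\Phi_1$ has derivative $a_1-a_2+O(1+A/U)$ on $I$. Suppose that $|a_1-a_2|$ exceeded a sufficiently large multiple of $1+A/U$. Then this derivative would be within ten per cent of $a_1-a_2$, and the argument would make at least ten full turns on $I$. So $\Re(\Phi_2/\Phi_1)\le0$ on more than a quarter of $I$, which is impossible. Hence
\begin{equation}\label{ap2}
|a_1-a_2|\le C(1+A/U).
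\end{equation}

\emph{Step 2: continuation.} Let $r=(1+\eta/4)^{-1}$ and $\zeta=(z-U)/(z+U)$. The set $\Omega=\{z:|\zeta|\le r\}$ is a disc in the right half-plane, and $|z|\le CU$ on it. Define
\[
F(z)=e^{ia_1z}\bigl(\Phi_1(z)-\Phi_2(z)\bigr),\qquad F_1(z)=\int_U^zF .
\]
We have $|\phi_{D_j}(z)|\le e^{m|z|}$. Together with \eqref{herg}, \eqref{ap1} and \eqref{ap2}, this gives $|F_1|\le e^{C(U+A)}$ on $\Omega$. On $\Omega\cap\R$, the Cauchy--Schwarz inequality gives $|F_1|\le CU^{3/2}\eps$. We apply the two-constants theorem \cite{Ransford} in the upper and lower halves of $\Omega$:
\[
|F_1(z)|\le\bigl(CU^{3/2}\eps\bigr)^{1-\omega(z)}e^{C(U+A)\omega(z)},\qquad \omega(z)=\frac2\pi\Bigl|\arg\frac{r+\zeta}{r-\zeta}\Bigr| .
\]
Here $\omega$ is the harmonic measure of the curved part of the boundary. For bounded $x,y$ we have $\omega(U+x+iy)=2|y|/(\pi rU)+O(U^{-2})$. Let $\kappa=\eta b/4$. Since $(1+\eta/4)^2<1+\eta$, for large $U$ we get
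\[
\omega\le(1+\eta)\frac{2b}{\pi U}\qquad\text{on }U+\Pi(L+\kappa,b+\kappa).
\]
Cauchy's estimate on discs of radius $\kappa$ then yields
\[
\sup_{U+\Pi(L,b)}|F|\le CU^{3/2}\eps\,\exp\Bigl\{\frac{CA}U+(1+\eta)\frac{2b}{\pi U}\log\frac1\eps\Bigr\}.
\]
Finally, $\phi_{D_1}-e^{f_1-f_2}\phi_{D_2}=e^{f_1(z)-ia_1z}F$. By \eqref{herg}, $|f_1(z)-ia_1z|\le(1+C/U)A$ on the same rectangle. The constants $C$ do not depend on $U$, so the lemma follows for large $U_0$.
\end{proof}

We turn to the theorem, and may assume $\eta<1$. We have $\mathbb E\|\mu_n-\mu\|^2\le1/(2n)$ and $\|\delta_x-\delta_y\|\le1$. By the bounded differences inequality, the event
\[
\mathcal A_n=\{\|\mu_n-\mu\|<\eps_n\}
\]
has probability at least $1-n^{-2}$. Since $\dd\le1$, it suffices to bound $\dd(\hat D,D)$ on $\mathcal A_n$. If $D\in\D_m$, then on this event $\hat m\le m$, so $\hat D\in\D_m$. Moreover, $\|D*E-\hat D*\hat E\|\le2\eps_n$.

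Fix $b,L>0$ and $l\ge0$. Since $\Psi$ is nondecreasing, we can choose $u_n\in(0,\log n]$ with
\[
\Psi(u_n)+\frac{b\log n}{\pi u_n}\le\Lambda_n(b)+1+b .
\]
By \eqref{Lam}, $u_n\to\infty$. Let $U\in[u_n,u_n+l]$ and $A=\Psi(U)+1$. Lemma~\ref{lem1} gives $\Psi(U)\le(1+l/u_n)^2\Psi(u_n)$, so
\[
A+\frac{b\log n}{\pi U}\le(1+o(1))\Lambda_n(b)+O(1).
\]
In particular $Ue^{4A}\eps_n=n^{-1/2+o(1)}$. We may therefore apply Lemma~\ref{lem4} with $(D_1,E_1)=(D,E)$, $(D_2,E_2)=(\hat D,\hat E)$, $\eps=2\eps_n$ and $\eta/2$ in place of $\eta$. Since $2\log(1/\eps)\le\log n$, we obtain a function $G$, holomorphic and zero-free near $\Pi(L,b)$, such that
\begin{equation}\label{key}
\sup_{\Pi(L,b)}\bigl|\phi_D(U+\cdot)-G\,\phi_{\hat D}(U+\cdot)\bigr|\le C\,\frac{(\log n)^2}{\sqrt n}\,e^{(1+\eta)\Lambda_n(b)} .
\end{equation}
This holds on $\mathcal A_n$ for all large $n$, uniformly in $D\in\D_m$ and $E\in\B(\Psi)$.

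\begin{enumerate}
\item[(i)] Take $L$ and $b=b_m$ from Lemma~\ref{lem3}(i), and $U=u_n$. The claim follows from \eqref{shift}, \eqref{rigid} and \eqref{key}.
\item[(ii)] Choose $m$ such that $\mathcal N_n(D_0)\subset\D_m$ for large $n$. Take $L$ and $\rho$ from Lemma~\ref{lem3}(ii). By the proof of (i) and \eqref{Lam}, $\dd(\hat D,D)\le n^{-1/4}$ on $\mathcal A_n$ for large $n$. Bohr's theorem gives a fixed $l$ and points $U\in[u_n,u_n+l]$ with $\dd(\phi_{D_0}(U+\cdot),\phi_{D_0})<\rho/2$. Since $Un^{-1/4}\to0$, both $\phi_D(U+\cdot)$ and $\phi_{\hat D}(U+\cdot)$ are within $\rho$ of $\phi_{D_0}$ for large $n$. Again \eqref{shift}, \eqref{rigid} and \eqref{key} give the claim. \qed
\end{enumerate}

\subsection{Proof of Theorem \ref{thm3}}

We need two lemmas. Let $J$ be the compound Poisson law with L\'evy density $\frac1{20}(1+|x|)^{-2}$. Then $J\in\B$ and $\Psi_J\le1/5$. We write $\|\Delta\|_{H^1}^2=\int(|\Delta|^2+|\Delta'|^2)$.

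\begin{lemma}\label{lem5}
Let $\alpha_0,\alpha_1$ be laws depending on $n$, with $\alpha_0$ tight. Suppose that $\Delta=\phi_{\alpha_1}-\phi_{\alpha_0}$ satisfies $n\|\Delta\|_{H^1}^2\to0$. Then, for every law $\gamma$, the total variation distance between $(\alpha_0*J*\gamma)^{\otimes n}$ and $(\alpha_1*J*\gamma)^{\otimes n}$ tends to zero.
\end{lemma}

\begin{proof}
Convolution with $\gamma$ does not increase this distance, so we may take $\gamma=\delta_0$. The one-jump term of $J$ and tightness give $\alpha_0*J\ge c(1+|x|)^{-2}dx$. The signed measure $(\alpha_1-\alpha_0)*J$ has a density $q$ with Fourier transform $\Delta\phi_J$. By Plancherel's theorem,
\[
\chi^2(\alpha_1*J,\alpha_0*J)\le C\int(1+x^2)q(x)^2dx\le C\|\Delta\phi_J\|_{H^1}^2 .
\]
Since $x(1+|x|)^{-2}$ is square integrable, so is $\phi_J'$. Also $\sup|\Delta|\le\|\Delta\|_{H^1}$. Hence the $\chi^2$ divergence is at most $C\|\Delta\|_{H^1}^2=o(1/n)$, which proves the lemma; see \cite[Chapter 2]{Tsy}.
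\end{proof}

The second lemma shows that signed mixtures of exponential laws can imitate any function holomorphic in a strip. Its accuracy matches the constant in Lemma~\ref{lem4}.

\begin{lemma}\label{lem6}
Let $b>0$ and $\eta\in(0,1)$. Let $R$ be holomorphic near the strip $|\Im z|\le b$, with $|R|+|R'|\le C(1+|z|)$ on it and $R(-u)=\overline{R(u)}$ for real $u$. There is $a\ge1$ with the following property. For every $\tau\ge a$ there is a finite real measure $\varkappa$ on $\{|s|\ge a\}$ with
\begin{equation}\label{mass}
|\varkappa|(\R)\le C\tau^2e^{(1+\eta)\pi\tau/2},
\end{equation}
such that the function $g(u)=\int\frac{s}{s-iu}\varkappa(ds)$ satisfies $|g|+|g'|\le C\tau^3$ on $\R$ and
\begin{equation}\label{approx}
|g(u)-R(u)|+|g'(u)-R'(u)|\le C\tau^3(1+|u|)\exp\Bigl\{-\frac{(1-\eta)b\tau}{|u|+a}\Bigr\},\qquad u\in\R .
\end{equation}
The constants do not depend on $\tau$.
\end{lemma}

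\begin{proof}
Put $\lambda=\eta/2$, $a=\max(1,b/\lambda^3)$ and $S=\operatorname{arsinh}(\tau/a)+1$. We work in the variable $w$ given by $u=a\sinh w$. Define
\[
\theta(w)=R(a\sinh w),\qquad K(\xi)=\frac{\sin\tau\xi}{\pi\xi}\,e^{-\lambda\tau\xi^2},\qquad G(w)=\int_{-S}^S\theta(v)K(w-v)\,dv,
\]
and $g(a\sinh w)=G(w)$ for real $w$. We have $\int_{-S}^S|\theta|\le C\tau$, and on $\R$ we have $|K|\le\tau$ and $|K'|\le C\tau^2$. Hence $|g|+|g'|\le C\tau^3$.

\emph{Step 1: the measure $\varkappa$.} The function $G$ is entire. For real $v$ and $|y|\le\pi/2$,
\[
|K(v+iy)|\le\tau\exp\{\pi\tau/2+\lambda\tau\pi^2/4-\lambda\tau v^2\}\le\tau e^{(1+\eta)\pi\tau/2}e^{-\lambda\tau v^2}.
\]
So $G$ decays at infinity in the strip $|\Im w|\le\pi/2$, and $\int|G(v\pm i\pi/2)|dv$ is bounded by the right side of \eqref{mass}. For real $w$, the function $\xi\mapsto\cosh\xi/(\sinh\xi-\sinh w)$ has a single pole in this strip, at $\xi=w$, with residue $1$. At $\xi=v\mp i\pi/2$ it equals
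\[
\tanh v\cdot\frac{s}{s-iu},\qquad s=\pm a\cosh v,\quad u=a\sinh w .
\]
Integrating its product with $G$ over the boundary of the strip represents $g$ in the required form, with a complex measure $\varkappa$ that satisfies \eqref{mass}. Both $g$ and $s/(s-iu)$ turn into their conjugates when $u$ changes sign. So we may replace $\varkappa$ by its real part.

\emph{Step 2: the error.} If $|u|>\tau$, the exponential in \eqref{approx} is at least $e^{-b}$, and \eqref{approx} follows from the bounds on $g$ and $R$. Let $|u|\le\tau$, so that $|w|\le S-1$. Put
\[
y=\frac{be^{-\lambda}}{a\cosh w},\qquad\text{so that}\qquad \frac{(1-\lambda)b}{|u|+a}\le y\le\lambda^3 .
\]
For $\xi\in\Pi(\lambda,y)$ we have $|\Im(a\sinh(w+\xi))|\le ae^\lambda y\cosh w=b$. Hence $\theta(w+\xi)$ is holomorphic near this rectangle, and $|\theta|+|\theta'|\le C\tau^2$ there.

The part of $G(w)$ coming from $|v-w|>\lambda$ is at most $C\tau e^{-\lambda^3\tau}\le C\tau e^{-\tau y}$. For the remaining part, let $\chi(\xi)=\theta(w+\xi)e^{-\lambda\tau\xi^2}$. Let $\Gamma^+$ and $\Gamma^-$ be the paths from $-\lambda$ to $\lambda$ along the upper and lower boundary of $\Pi(\lambda,y)$. The residue theorem gives
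\[
\int_{-\lambda}^\lambda\chi(\xi)\frac{\sin\tau\xi}{\pi\xi}\,d\xi-\theta(w)=\frac1{2\pi i}\int_{\Gamma^+}\chi(\xi)\frac{e^{i\tau\xi}}\xi\,d\xi-\frac1{2\pi i}\int_{\Gamma^-}\chi(\xi)\frac{e^{-i\tau\xi}}\xi\,d\xi .
\]
On $\Gamma^\pm$ we have $1/|\xi|\le1/y\le C\tau$. The modulus of $e^{\pm i\tau\xi-\lambda\tau\xi^2}$ is at most $e^{-\tau y+\lambda\tau y^2}$ on the horizontal side and at most $e^{-\lambda^3\tau+\lambda\tau y^2}$ on the vertical sides. Both bounds are at most $e^{-(1-\lambda)\tau y}$. Hence
\[
|G(w)-\theta(w)|\le C\tau^3e^{-(1-\lambda)\tau y}.
\]
Integration by parts gives $G'(w)=\int_{-S}^S\theta'(v)K(w-v)dv+O(\tau e^{-\lambda\tau})$. The same argument applied to $\theta'$ gives the same bound for $|G'(w)-\theta'(w)|$. Since $du/dw\ge1$ and $(1-\lambda)^2\ge1-\eta$, this proves \eqref{approx}.
\end{proof}

We now prove the theorem. For every $b>0$,
\begin{equation}\label{loglog}
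\frac{\Lambda_n(b)}{\log\log n}\ge\frac{\min\{\Psi(\sqrt{\log n}),\ b\sqrt{\log n}/\pi\}}{\log\log n}\to\infty .
\end{equation}
Recall also that $\Lambda_n(b)/\Lambda_n(b')$ lies between $1$ and $b/b'$. So Theorem~\ref{thm2}(ii) gives the upper bound. For the lower bound it suffices to show the following: if $0<b<b(D_0)$ and $\eta\in(0,1)$, then for large $n$
\begin{equation}\label{goal}
\mathcal R_n(D_0,\Psi)\ge t/4,\qquad\text{where }t=n^{-1/2}e^{(1-\eta)^4\Lambda},\quad \Lambda=\Lambda_n(b).
\end{equation}

\begin{enumerate}
\item \emph{The direction.} Choose $h\in\T_{\phi_{D_0}}$ such that $R=h/\phi_{D_0}$ is not affine and is holomorphic in a strip wider than $|\Im z|\le b$. The map $h\mapsto h^*$, $h^*(z)=\overline{h(-\bar z)}$, preserves $\T_{\phi_{D_0}}$ and fixes $\phi_{D_0}$. Replacing $h$ by $h+h^*$ or by $i(h-h^*)$, we may assume $h=h^*$. Then the $a_j$ are real and the $c_j$ are imaginary. We subtract $(\alpha+i\beta z)\phi_{D_0}$ with suitable real $\alpha,\beta$ and rescale, and obtain
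\[
h(z)=\sum_j(\dot p_j+ip_j\dot x_jz)e^{ix_jz},\qquad\sum_j\dot p_j=0,\quad\dot x_1=0,\quad\sum_j(|\dot p_j|+|\dot x_j|)=1,
\]
with real $\dot p_j,\dot x_j$. In particular $R(0)=0$. Let $D_t$ have weights $p_j+t\dot p_j$ and atoms $x_j+t\dot x_j$. For large $n$ we have $D_t\in\mathcal N_n(D_0)$ and $\dd(D_t,D_0)=t$. On $\R$,
\begin{equation}\label{taylor}
\phi_{D_t}=\phi_{D_0}(1+tR)+O\bigl(t^2(1+u^2)\bigr),
\end{equation}
and the derivative of the remainder obeys the same bound.

\item \emph{The components.} By Lemma~\ref{lem2}(i), Lemma~\ref{lem6} applies to $R$. Take $\tau=(1-\eta)\log n/\pi$. By \eqref{mass} and \eqref{Lam},
\[
t|\varkappa|(\R)\le n^{-\eta^2/2+o(1)}\to0 .
\]
Let $\varkappa=\varkappa^+-\varkappa^-$ be the Jordan decomposition. Let $C^\pm$ be the compound Poisson laws with characteristic functions
\[
\exp\Bigl\{t\int\Bigl(\frac s{s-iu}-1\Bigr)\varkappa^\pm(ds)\Bigr\}.
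\]
They belong to $\B$ and converge weakly to $\delta_0$, and their characteristic functions have uniformly bounded derivatives. For large $n$, both laws $E_0*J*C^\pm$ belong to $\B(\Psi)$. We compare the mixtures $D_0*E_0*J*C^+$ and $D_t*E_0*J*C^-$.

Write $E_0=E'*\gamma$, where $\gamma$ is the compound Poisson law of the jumps with $|x|>1$. The function $\log\phi_{E'}$ has a bounded second derivative, and $|\phi_\gamma|$ is bounded below. Hence $|\phi_{E'}|+|\phi_{E'}'|\le C(1+|u|)e^{-\Psi(u)}$. We shall apply Lemma~\ref{lem5} to $\alpha_0=D_0*E'*C^+$ and $\alpha_1=D_t*E'*C^-$, for which
\[
\Delta=\phi_{E'}\phi_{C^-}\bigl(\phi_{D_t}-\phi_{D_0}e^{t(g-g(0))}\bigr).
\]

\item \emph{The distance.} For large $n$ and all real $u$,
\begin{equation}\label{balance}
(1-\eta)\Psi(u)+\frac{(1-\eta)b\tau}{|u|+a}\ge(1-\eta)^3\Lambda .
\end{equation}
Indeed, if $|u|\ge a/\eta$, then $|u|+a\le|u|/(1-\eta)$, and \eqref{balance} follows from the definition of $\Lambda$. If $|u|<a/\eta$, the second term is at least $c\log n$, while $\Lambda=o(\log n)$.

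Since $|g|+|g'|\le C\tau^3$ and $t\tau^3\to0$, formula \eqref{taylor} gives
\[
\phi_{D_t}-\phi_{D_0}e^{t(g-g(0))}=t\phi_{D_0}\bigl(R-g+g(0)\bigr)+O\bigl(t^2\tau^6(1+u^2)\bigr),
\]
with the same bound for the derivative of the remainder. We estimate $R-g$ and $g(0)=g(0)-R(0)$ by \eqref{approx} and \eqref{balance}, and we use $t\le e^{-\Lambda}$. This yields
\[
|\Delta(u)|+|\Delta'(u)|\le C\tau^6\,t\,e^{-(1-\eta)^3\Lambda}\,(1+|u|)^3e^{-\eta\Psi(u)} .
\]
The function $(1+|u|)^3e^{-\eta\Psi(u)}$ is square integrable by the assumption on $\Psi$. By \eqref{loglog},
\[
n\|\Delta\|_{H^1}^2\le C\tau^{12}e^{-2\eta(1-\eta)^3\Lambda}\to0 .
\]
\end{enumerate}
By Lemma~\ref{lem5}, the total variation distance between the two sample distributions tends to zero. By Le Cam's two-point inequality, every estimator has risk at least $(1/2-o(1))\dd(D_t,D_0)$ under one of them. This proves \eqref{goal}. \qed

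\subsection{Proof of Theorem \ref{thm4}}

For $0\le t\le1/20$ let $D_t=(\frac34-t)\delta_0+(\frac14+t)\delta_1\in\D_4$. Expanding the logarithm gives
\[
\log\frac{\phi_{D_t}(u)}{\phi_{D_0}(u)}=\sum_{j\ge1}c_j(e^{iju}-1),\qquad |c_j|\le Ct2^{-j}.
\]
Let $K$ be a real Schwartz function with $\F[K]=1$ on $[-1,1]$. Put $U=2\sqrt{\log n}$ and $\ell(x)=\sum_jc_jUK(U(x-j))$. For $|u|\le U$, the sum above equals $\int(e^{iux}-1)\ell(x)dx$. For $x>0$,
\[
\ell(x)=\int_x^\infty\frac{(y-x)^{r-1}}{(r-1)!}(-1)^r\ell^{(r)}(y)\,dy,
\]
and a similar formula holds for $x<0$. Splitting $\ell^{(r)}$ by sign, we get $\ell=\ell^+-\ell^-$, where $\ell^\pm$ are $r$ times monotone on each half-line and
\[
\int(1+|x|)(\ell^++\ell^-)\,dx\le C\int(1+|y|)^{r+1}|\ell^{(r)}(y)|\,dy\le CtU^r .
\]
Take $t=cU^{-r}$, with $c$ so small that the right side is at most $1/4$.

Let $C^\pm$ be the compound Poisson laws with L\'evy densities $\ell^\pm$, and let $N$ be the standard normal law. The components $N*J*C^\pm$ belong to the class in the theorem. The laws $\alpha_0=D_0*N*C^+$ are tight. The characteristic functions of $\alpha_0$ and of $\alpha_1=D_t*N*C^-$ coincide on $[-U,U]$. These functions and their derivatives are at most $C(1+|u|)e^{-u^2/2}$ in modulus. Hence $\|\Delta\|_{H^1}^2\le Ce^{-U^2/2}=Cn^{-2}$. Since $\dd(D_t,D_0)=2t$, Lemma~\ref{lem5} and the two-point inequality complete the proof. \qed

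\subsection{Proof of Proposition \ref{prop1}}

Write $\phi=\phi_D$, and choose $m$ with $D\in\D_m$.

(i) The constant $h=1$ belongs to $\T_\phi$, and $1/\phi$ is not affine. So $\phi$ has zeros by Lemma~\ref{lem2}(ii), and $b(D)\ge b_-(D)$. The zeros lie in a horizontal strip, because one term of $\phi$ dominates when $|\Im z|$ is large. If $h/\phi$ is holomorphic in $|\Im z|<b$ with $b>b_+(D)$, then it is entire and hence affine. Thus $b(D)\le b_+(D)$.

If $\inf_\R|\phi|>0$, then $b_-(D)>0$, since $\phi'$ is bounded on horizontal strips. Conversely, let $\phi(U_l)\to0$ for real $U_l$. A subsequence of $\phi(U_l+\cdot)$ converges to some $P\in\K_m$ with $P(0)=0$, and Hurwitz's theorem gives $b_-(D)=0$. It remains to apply the criterion of \cite{AK,Kh}.

(ii) Here $\phi(z)=Q(e^{ix_2z})$, where $Q$ is a polynomial of degree $k-1$ and $Q(0)\ne0$. Choose a root $w_0$ of $Q$ with $|\log|w_0||=x_2b_+(D)$. Then $h(z)=\phi(z)/(e^{ix_2z}-w_0)$ belongs to $\T_\phi$. The quotient $h/\phi$ is holomorphic in $|\Im z|<b_+(D)$ and is not affine.

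(iii) By Kronecker's theorem, $\inf_\R|\phi|=\max(0,2\max_jp_j-1)$. So it suffices to prove $b(D)\le b_-(D)$. For $k=2$ all zeros have the same imaginary part, and (i) applies. Let $k\ge3$ and $b>b_-(D)$, and let $h\in\T_\phi$ be such that $h/\phi$ is holomorphic in $|\Im z|<b$. We must show that $h/\phi$ is affine.

Put $r_j(y)=p_je^{-x_jy}$. If $y$ is the imaginary part of a zero of $\phi$, then $r_j\le\sum_{i\ne j}r_i$ for all $j$. Since $k\geq3$, equality can hold for at most one $j$. The function $\sum_{i\ne j}r_i/r_j$ is strictly convex in $y$, so a small change of $y$ removes the equality. Hence there is $y$ with $|y|<b$ for which all these inequalities are strict. It follows that there is a closed polygon, not contained in a line, with side lengths $r_j=r_j(y)$.

Let $v_j\in\C$ be the sides of any closed polygon with $|v_j|=r_j$. After a rotation, $v_1>0$. By Kronecker's theorem there are $U_l\to\infty$ with $r_je^{iU_lx_j}\to v_j$ for all $j$. Then $\phi(U_l+iy)\to0$, and Lemma~\ref{lem2}(i) gives $h(U_l+iy)=o(U_l)$. Therefore
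\[
\sum_j\frac{c_j}{p_j}\,v_j=0 .
\]
Apply this to a polygon that is not contained in a line. If $v_i$ and $v_j$ are not parallel, reflect both in the line spanned by $v_i+v_j$. This gives another closed polygon and changes $v_i$. Subtracting the two identities, we get $c_i/p_i=c_j/p_j$. Any two parallel sides are both non-parallel to some third side, so all the ratios $c_j/p_j$ are equal.

Subtracting a multiple of $z\phi$ from $h$, we may assume that all $c_j$ vanish. Now $h/\phi$ is bounded on the line $\Im z=y$, by Lemma~\ref{lem2}(i). So $h(U_l+iy)\to0$, and the same argument shows that all the ratios $a_j/p_j$ are equal. Hence $h/\phi$ is affine. \qed

\end{document}
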